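\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{\bf Link-Free Inference for the Central Quantile Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
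\maketitle

\noindent\textbf{Abstract:} Sufficient dimension reduction is attractive because it requires no model for the link function. Estimators of the central quantile subspace, however, rely on smoothing. We determine what can be learned about this subspace when the link and the rest of the conditional distribution are unrestricted. Throughout, the $p\ge2$ predictors have a known density and the response has a positive conditional density. We obtain three results. First, a nonzero subspace can be rejected as a reduction for the conditional median \textit{if and only if}, with positive probability, two conditional distributions with the same projected predictor are more than $1/2$ apart in Kolmogorov distance. Otherwise no valid test has power above its level, at any sample size. We also find the boundary for every other single quantile level, and for $K$ equally spaced levels, where $1/2$ becomes $1/(K+1)$. Second, for standard normal predictors and $n/p\to\infty$, we find the best radius of a confidence set that is valid for all single index quantile models. At a linear model with slope $\boldsymbol\beta$ and normal errors, it is asymptotically $\Delta/\{\|\boldsymbol\beta\|\sqrt{8\log(n/p)}\}$, where, for the median, $\Delta$ is the length of the shortest half of the error distribution. Third, for standard normal predictors and an $L^1$-continuous functional $T$, the $T$-central subspace, of unknown dimension, can be estimated consistently under every law \textit{if and only if} $T$ is equivalent to a family of expectations.

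\section{Introduction}\label{Sec1}

Quantile regression (Koenker and Bassett 1978) describes how predictors act on different parts of the response distribution. With many predictors, it is common to assume that a conditional quantile depends on only a few linear combinations of them, through an unknown link function. This gives the single index quantile regression (SIQR) model of Wu et al.\ (2010) and Kong and Xia (2012), and its multi index (MIQR) version.

For the conditional mean and for the whole conditional distribution, such combinations can be found without estimating the link. Examples are ordinary least squares (OLS; Brillinger 1983, Li and Duan 1989), sliced inverse regression (SIR; Li 1991), sliced average variance estimation (SAVE; Cook and Weisberg 1991), and the Fourier method (Zhu and Zeng 2006). See also Cook and Li (2002) and Yin and Li (2011). These methods place their assumptions on the distribution of the predictors, and the link may be arbitrarily irregular.

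For conditional quantiles, the available methods smooth. Kong and Xia (2014) used local polynomial gradients, and proved $\sqrt n$-consistency when the quantile functions have smoothness above $3p/2+3$. Luo et al.\ (2014) defined the $T$-central subspace of a general functional $T$ and derived its efficient score. Christou (2019) studied the $\tau$th central quantile subspace ($\tau$-CQS) and carried the argument of Brillinger and of Li and Duan over to it, and to general $T$. Her estimator regresses fitted conditional quantiles on the predictors, so it too contains a nonparametric fit. This leaves a basic question. Do quantiles admit a \textit{link-free} theory like that of OLS and SIR? If they do not, what part of the $\tau$-CQS can the data establish on their own?

In this work we answer these questions when the predictors have a known density and the response has a positive conditional density. A known predictor distribution is the most favorable case, so the impossibility statements also apply when it is unknown.

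\begin{enumerate}
\item We give an explicit inequality that separates the subspaces that can be rejected with probability tending to one from those against which every valid test is powerless (Theorems \ref{thm:main} and \ref{thm:alg}). It covers any single quantile level, and any finite set of levels with log-concave spacings.
\item For standard normal predictors and $n/p\to\infty$, we find the best radius of a link-free confidence set for a single index, including the constant (Theorem \ref{thm:radius}). The radius is evaluated at location models with a Lipschitz link and a bounded error density whose tails are no lighter than normal. Its scale is $\{\log(n/p)\}^{-1/2}$.
\item We identify the part of a $T$-central subspace that moment-based methods can reach. For quantiles this part is zero (Theorem \ref{thm:moment} and Corollary \ref{cor:zero}). For standard normal predictors and $L^1$-continuous $T$, there are only two cases (Theorem \ref{thm:dich}). If $T$ is equivalent to a family of expectations, its central subspace is $\sqrt n$-estimable under every law. If it is not, no sequence of tests distinguishes structural dimension at most one from structural dimension $p$ under every law.
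\end{enumerate}

The closest statistical work concerns conditional independence. Shah and Peters (2020) showed that it cannot be tested when the joint density is unrestricted, and Boeken et al.\ (2026) and Sutherland (2026) studied pointwise testability. That obstruction disappears when the predictor distribution is known (Cand\`es et al.\ 2018). The obstruction found here remains in that case, and it affects only an explicit set of alternatives.

Our main construction comes from economics. Beno\^it and Dubra (2011) and Yang and Zentefis (2024) described the possible distributions of a posterior quantile, and Kolotilin and Wolitzky (2024) obtained all of them by \textit{quantile matching}. For one level, our inequality says that the conditional laws with a common projected predictor admit a common distribution of this kind. We extend the matching to several levels and use the index to choose among the matched groups. Rosen (2012) and Khan and Tamer (2026) studied related identification problems for panel quantile models with latent effects. Other borrowed arguments are credited where they are used.

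Section \ref{Sec2} defines compatible subspaces. Section \ref{Sec3} treats the MIQR model and Section \ref{Sec4} the SIQR model. Section \ref{Sec5} considers a general functional, and Section \ref{Sec6} the structural dimension. Examples and a discussion follow in Sections \ref{Sec7} and \ref{Sec8}. The Appendix contains the assumptions, some lemmas, and the longer proofs.

\section{Compatible Subspaces}\label{Sec2}

Let $\X\in\R^p$, $p\ge2$, have a known law $\mu$ with a Lebesgue density. Let $\cP$ be the class of laws of $(\X,Y)$ with this marginal under which $Y$ has a conditional density $f(y|\x)$ that is positive almost everywhere on $\R$. Write $F(y|\x)$ for the conditional distribution function and $Q_\tau(Y|\x)$ for its $\tau$th quantile. The data are $n$ independent and identically distributed (iid) observations from some $P\in\cP$.

Fix levels $0<\tau_1<\dots<\tau_K<1$. Put $\tau_0=0$, $\tau_{K+1}=1$ and $\delta_k=\tau_{k+1}-\tau_k$. For a subspace $\cS\subseteq\R^p$, let $\U=\Pi_\cS\X$ be the orthogonal projection of $\X$ on $\cS$, and define
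\[
\cN(\cS)=\{P\in\cP:\ Q_{\tau_k}(Y|\X)\text{ is almost surely a function of }\U,\ k=1,\dots,K\}.
\]
This is the MIQR model with index space $\cS$. For $K=1$, the smallest $\cS$ with $P\in\cN(\cS)$, when it exists, is the $\tau$-CQS. We call a test \textit{link-free} if its level holds over all of $\cN(\cS)$. A random set of subspaces is a \textit{link-free confidence set} if it contains $\cS$ with probability at least $1-\alpha$ whenever $P\in\cN(\cS)$. We consider only $\cS\ne\{\mathbf 0\}$.

Let $\lambda:\R\to\R$ be the increasing piecewise linear function that interpolates
\[
\lambda(\tau_k)=\tau_{k+1},\qquad k=0,\dots,K,
\]
with its first and last pieces continued linearly. Let $\X'$ be a conditionally independent copy of $\X$ given $\U$.

\begin{defn}
A nonzero subspace $\cS$ is \emph{compatible} with $P$ if, almost surely,
\begin{equation}\label{comp}
F(y|\X)\le\lambda\{F(y|\X')\}\quad\text{for all }y\in\R.
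\end{equation}
The set of compatible subspaces is denoted by $\cC(P)$.
\end{defn}

For a single level $\tau$, condition (\ref{comp}) reads
\[
\tau F(y|\X)-(1-\tau)F(y|\X')\le\tau^2 .
\]
For the levels $\tau_k=k/(K+1)$, which include the median, it reads
\[
\sup_y|F(y|\X)-F(y|\X')|\le\frac1{K+1}.
\]

If $P\in\cN(\cS)$, then $\cS$ is compatible with $P$. Indeed, let $q_1<\dots<q_K$ be the common quantiles at $\X$ and $\X'$, and let $q_0=-\infty$ and $q_{K+1}=\infty$. For $q_k\le y<q_{k+1}$ we have $F(y|\X)\le\tau_{k+1}=\lambda(\tau_k)\le\lambda\{F(y|\X')\}$.

\begin{ass}\label{ass:levels}
The spacings are log-concave, that is, $\delta_k^2\ge\delta_{k-1}\delta_{k+1}$ for $1\le k\le K-1$.
\end{ass}

The slopes of $\lambda$ are $\delta_k/\delta_{k-1}$, so the assumption says that $\lambda$ is concave. It holds for every single level, for equally spaced levels, and for the pair $(a,1-a)$ with $a\le1/3$.

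\section{Inference on the $\tau$-CQS for a MIQR Model}\label{Sec3}

\subsection{Population level}

A simple case shows why (\ref{comp}) matters. Let $Y$ given $\x$ be uniform on $[m(\x),m(\x)+1]$, where $0\le m\le1/2$. We can generate $Y$ by drawing $V$ uniformly from $(0,1)$ and then choosing $m(\x)+V/2$ or $m(\x)+(1+V)/2$ with equal probabilities. Given $V$, the number $(1+V)/2$ is a median of $Y$ for every $\x$. Now replace $V$ by a rapidly varying function of any index. A sample of fixed size cannot detect the replacement, yet the median has become a function of that index alone. The next theorem shows exactly how far this construction extends.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass:levels} hold, let $P\in\cP$, and let $\cS\neq\{\mathbf 0\}$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\cS$ is compatible with $P$.
\item[(ii)] $P$ is a total variation limit of finite mixtures of members of $\cN(\cS)$.
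\item[(iii)] For every $n$ and every test $\varphi$ based on $n$ observations,
\[
E_P\varphi\le\sup_{P'\in\cN(\cS)}E_{P'}\varphi .
\]
\end{enumerate}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) do not require Assumption \ref{ass:levels}.
\end{thm}

\pf (i)$\Rightarrow$(ii). Put $r_k(v)=\tau_k+\delta_kv$, so that $\lambda\{r_{k-1}(v)\}=r_k(v)$ for $1\le k\le K$ and $0<v<1$. Exchange $\X$ and $\X'$ in (\ref{comp}) and take $y=Q_{r_{k-1}(v)}(Y|\X)$. This gives $Q_{r_{k-1}(v)}(Y|\X)\le Q_{r_k(v)}(Y|\X')$ almost surely. Let $q_{k,v}(\U)$ be the conditional essential supremum of the left side given $\U$. Conditional independence gives
\begin{equation}\label{sandwich}
Q_{r_{k-1}(v)}(Y|\X)\le q_{k,v}(\U)\le Q_{r_k(v)}(Y|\X)\quad\text{almost surely}.
\end{equation}
Fix an integer $N>K$. For $j=1,\dots,N-K$ and $k=0,\dots,K$, define
\[
I_{jk}=\left(r_k\Big(\frac{j+k-1}N\Big),\,r_k\Big(\frac{j+k}N\Big)\right),\qquad
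f_j(y|\x)=Nf(y|\x)\,\mathbf 1\Big\{F(y|\x)\in\bigcup_{k=0}^KI_{jk}\Big\}.
\]
The interval $I_{jk}$ has length $\delta_k/N$, so $f_j(\cdot|\x)$ is a density.

For $1\le k\le K$, let $g_{jk}=q_{k,(j+k-1)/N}$. By (\ref{sandwich}), $F\{g_{jk}(\U)|\X\}$ lies between the right endpoint of $I_{j,k-1}$ and the left endpoint of $I_{jk}$. Hence $g_{j1}(\U)<\dots<g_{jK}(\U)$, and $f_j(\cdot|\X)$ puts mass $\delta_0+\dots+\delta_{k-1}=\tau_k$ to the left of $g_{jk}(\U)$.

Let $h_j(\cdot|\U)$ be a positive density whose $\tau_k$th quantile is $g_{jk}(\U)$ for every $k$. For instance, take it constant between consecutive quantiles, with exponential tails. Let $P_j$ have conditional density $(1-1/N)f_j+h_j/N$. This density is positive and has quantiles $g_{jk}(\U)$, so $P_j\in\cN(\cS)$.

The intervals $I_{jk}$ are disjoint and have total length $1-K/N$. The average of the $f_j(\cdot|\x)$ is therefore $f(\cdot|\x)$ conditioned on an event of probability $1-K/N$. Thus the average of the $P_j$ is within $(K+1)/N$ of $P$ in total variation. Let $N\to\infty$.

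(ii)$\Rightarrow$(iii). Lemma \ref{lem:patch} gives the inequality for finite mixtures. It extends to their limits because $|E_P\varphi-E_{P'}\varphi|\le n\,d_{TV}(P,P')$.

(iii)$\Rightarrow$(i). If $\cS$ is not compatible, Theorem \ref{thm:alg} below provides link-free tests of level $\alpha$ whose power at $P$ tends to one. The proof of that theorem does not use the present one. \epf

\begin{rmk}\label{rmk:smooth}
\rm The supremum in (iii) is unchanged if $\cN(\cS)$ is replaced by a subclass that is dense in total variation. This has two consequences.

(a) Smoothness without a quantitative bound does not help. Let $K=1$ and let $g$ be the link. Choose infinitely differentiable $g_l$ with compact support such that $g_l(\U)\to g(\U)$ almost surely. Since translation is continuous in $L^1$, the laws of $(\X,Y-g(\U)+g_l(\U))$ converge to $P$.

(b) If $\mu$ has a positive density on $\R^p$, it does not help to require validity only when $\cS$ is the CQS itself. Replacing $Y$ by $Y+c\|\U\|^2$ makes $\cS$ the CQS for all but finitely many $c$. Indeed, let $g$ be the link at level $\tau_1$. An exceptional $c$ satisfies $\partial_\ba g(\mathbf u)=-2c\,\ba^\top\mathbf u$ for some nonzero $\ba\in\cS$. Equality of mixed derivatives forces the vectors $\ba$ of different $c$ to be orthogonal.
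\end{rmk}

\subsection{Sample level - Algorithm 1}

For sets $A,A'$ of positive $\mu$-measure, write $F(y|A)=P(Y\le y|\X\in A)$. Let $D_\cS(A,A')$ be the total variation distance between the laws of $\Pi_\cS\X$ given $\X\in A$ and given $\X\in A'$. This quantity is known. The algorithm looks for a violation of an averaged form of (\ref{comp}).

\noindent\hrulefill

\noindent\textbf{Sample Level Algorithm 1:} Let $\{Y_i,\X_i\}_{i=1}^n$ be iid, with $n\ge p$. Fix $\alpha\in(0,1)$ and a positive integer $\ell$. A \textit{cell} is an intersection of $\ell$ closed half-spaces that has positive $\mu$-measure.
\begin{enumerate}
\item Set
\[
\gamma=\frac4n\left\{(\ell+1)(p+1)\log\frac{2en}{p+1}+\log\frac8\alpha\right\}.
\]
\item For each cell $A$, set
\[
\widehat F(y|A)=\frac1{n\mu(A)}\sum_{i=1}^n\mathbf 1(\X_i\in A,\ Y_i\le y),\qquad
e(A)=\sqrt{\frac\gamma{\mu(A)}}+\frac\gamma{\mu(A)}.
\]
\item Reject $\cS$ if there are cells $A,A'$ and a number $y$ such that
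\begin{equation}\label{reject}
\widehat F(y|A)-e(A)>\lambda\{\widehat F(y|A')+e(A')\}+D_\cS(A,A').
\end{equation}
\item Report the set $\widehat\cC$ of nonzero subspaces that are not rejected.
\end{enumerate}
\noindent\hrulefill

\begin{thm}\label{thm:alg}
Let Assumption \ref{ass:levels} hold and let $P\in\cP$.
\begin{enumerate}
\item[(a)] For every $\ell$ and every $n\ge p$, $P\{\cC(P)\subseteq\widehat\cC\}\ge1-\alpha$. In particular, $\widehat\cC$ is a link-free confidence set.
\item[(b)] Let $p$ be fixed and $\ell=2p$. Every incompatible subspace is rejected with probability tending to one. Moreover,
\[
\sup_{\cS\in\widehat\cC}\ \inf_{\cS'\in\cC(P)}\|\Pi_\cS-\Pi_{\cS'}\|\to0\quad\text{in probability}.
\]
\end{enumerate}
\end{thm}

\pf See Appendix \ref{AppB2}. \epf

By Theorem \ref{thm:main}, every link-free confidence set contains each member of $\cC(P)$ with probability at least $1-\alpha$. By Theorem \ref{thm:alg}, all other subspaces can eventually be excluded. Thus $\cC(P)$ is exactly what link-free inference can establish about the CQS.

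\section{Inference on the $\tau$-CQS for a SIQR Model}\label{Sec4}

With normal predictors and a linear link, the true index is the only compatible line. A nearby line, however, violates (\ref{comp}) only far in the tails of $\X$. We now compute the cost of finding such violations.

Let $\X\sim N(\mathbf 0,\mathbf I_p)$. We consider confidence sets of lines that are link-free over all SIQR models, and we evaluate their size under
\begin{equation}\label{loc}
Y=g(\bb^\top\X)+\varepsilon,\qquad\|\bb\|=1.
\end{equation}
Here $\varepsilon$ is independent of $\X$ and has distribution function $G$. The radius $\mathrm{rad}(\cC)$ of a set of lines is the supremum of the sines of their angles with $\bb$. Define
\[
\omega(r)=\sup_{|t-t'|\le r}|g(t)-g(t')|,\qquad
\Delta=\inf_{0<s<\tau_K}\big[G^{-1}\{\lambda(s)\}-G^{-1}(s)\big].
\]
For $K$ equally spaced levels, $\Delta$ is the length of the shortest interval of error probability $1/(K+1)$. For the median it is the length of the shortest half.

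\begin{thm}\label{thm:radius}
Let Assumption \ref{ass:levels} hold. Consider model (\ref{loc}) with a fixed Lipschitz link and a fixed bounded error density whose tails are no lighter than normal (Assumption 3 of Appendix \ref{AppA}). Let $p=p_n\ge2$ satisfy $n/p\to\infty$, and fix $r>0$.
\begin{enumerate}
\item[(a)] If $\omega(r)>\Delta$, then the set $\widehat\cC_1$ of lines retained by Algorithm 1 with $\ell=4$ satisfies
\[
P\left\{\mathrm{rad}(\widehat\cC_1)\le\frac r{\sqrt{8\log(n/p)}}\right\}\to1 .
\]
\item[(b)] If $\omega(r)<\Delta$, then every sequence $\cC_n$ of link-free confidence sets of lines satisfies
\[
\liminf_{n\to\infty}P\left\{\mathrm{rad}(\cC_n)\ge\frac r{\sqrt{8\log(n/p)}}\right\}\ge1-\alpha .
\]
\end{enumerate}
\end{thm}

\pf See Appendix \ref{AppB3}. \epf

For $Y=\boldsymbol\beta^\top\X+\varepsilon$ with $\|\boldsymbol\beta\|$ fixed and positive, we have $\omega(r)=\|\boldsymbol\beta\|r$. The best radius is then
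\begin{equation}\label{sharp}
\frac{\Delta+o(1)}{\|\boldsymbol\beta\|\sqrt{8\log(n/p)}}.
\end{equation}
Algorithm 1 attains it without knowing $g$ or $G$. For comparison, consider the conditional mean of a response with a known bound. Chebyshev's inequality, applied to $n^{-1}\sum_iY_i\X_i$, gives a link-free confidence set of radius $O_p(\sqrt{p/n})$ whenever $\|E(Y\X)\|$ is bounded away from zero.

\section{Central Subspace for a Statistical Functional $T$}\label{Sec5}

\subsection{Population level}

Let the response take values in an interval $\mathcal Y$, which may be bounded. Let $\cD$ be the set of densities that are positive almost everywhere on $\mathcal Y$, and define $\cP$ accordingly. Let $T$ be a continuous map from $\cD$, with the $L^1$ distance, to a metric space. Quantiles are continuous in this sense. So are the mean and the variance when $\mathcal Y$ is bounded.

Write $T(Y|\x)=T\{f(\cdot|\x)\}$. Let $\cN_T(\cS)$ be the class of laws under which $T(Y|\X)$ is a function of $\Pi_\cS\X$, or equivalently $T(Y|\X)=T(Y|\X')$ almost surely. For normal $\X$, there is a smallest $\cS$ with $P\in\cN_T(\cS)$; see Appendix \ref{AppA}. It is the $T$-central subspace $\cS_T(P)$, and its dimension is denoted by $d_T(P)$.

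Let $L_T$ be the closed linear span in $L^1$ of the differences $f-g$ with $T(f)=T(g)$. Its annihilator $\Psi_T$ consists of the bounded functions $\psi$ for which $\int\psi f$ is determined by $T(f)$. We define the \textit{linear part} of $T$ as the quotient map
\[
T^\circ(f)=f+L_T\in L^1/L_T .
\]
By the Hahn--Banach theorem, $T^\circ(f)$ carries the same information as the expectations $\int\psi f$, $\psi\in\Psi_T$. We say that $T$ is \textit{equivalent to a family of expectations} if $T^\circ(f)=T^\circ(g)$ implies $T(f)=T(g)$. The mean of a bounded response has this property, and so does the whole distribution, $T(f)=f$.

A \textit{moment-based candidate} is a vector or matrix of the form
\[
M(P)=E_P\,k\{(\X_1,Y_1),\dots,(\X_m,Y_m)\}.
\]
Here $m$ is any positive integer, and $\|k\|\le\kappa(\x_1,\dots,\x_m)$ for some $\mu^m$-integrable $\kappa$. This includes OLS with a bounded response. It also includes SIR and SAVE with fixed slices, after multiplication by powers of the slice probabilities, which does not change the column space.

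\begin{thm}\label{thm:moment}
Let $\mu$ have a density, let $T$ be continuous, and let $\cS\ne\{\mathbf 0\}$. If the columns of a moment-based candidate $M(P)$ lie in $\cS$ for every $P\in\cN_T(\cS)$, then they lie in $\cS$ for every $P\in\cN_{T^\circ}(\cS)$.
\end{thm}

\pf We may assume that $M$ is a vector and that $k$ and $\kappa$ are symmetric. Fix $\ba\perp\cS$ and put
\[
\Lambda(P_1,\dots,P_m)=\int\ba^\top k\,dP_1\cdots dP_m .
\]
Let $P_1,\dots,P_m\in\cN_T(\cS)$. By Lemma \ref{lem:patch}, $\ba^\top M(\sum_j\pi_jP_j)=0$ for all probability vectors $\pi$. The left side is a homogeneous polynomial in $\pi$, so all its coefficients vanish. In particular, $\Lambda(P_1,\dots,P_m)=0$.

We claim the following. Suppose that $h(\x,y)$ has a $\mu$-integrable envelope depending only on $\x$, and that $E_Ph=0$ for all $P\in\cN_T(\cS)$. Then $E_Ph=0$ for all $P\in\cN_{T^\circ}(\cS)$. The theorem follows by applying this claim to the $m$ arguments of $\Lambda$ in turn.

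To prove the claim, let $T(f)=T(g)$ and let $A\subseteq\R^p$ be a Borel set. The law with conditional density $f$ on $A$ and $g$ off $A$ belongs to $\cN_T(\cS)$. Comparing it with the case $A=\emptyset$ shows that $\int h(\x,y)(f-g)(y)\,dy=0$ for almost every $\x$. Since $L^1$ is separable, $h(\x,\cdot)$ annihilates all of $L_T$ for almost every $\x$.

If $P\in\cN_{T^\circ}(\cS)$, then $f(\cdot|\X)-f(\cdot|\X')\in L_T$ almost surely. Therefore
\[
E_Ph=E\int h(\X,y)f(y|\X')\,dy=E_{\widetilde P}h,
\]
where $\widetilde P$ has conditional density $E\{f(y|\X')|\U\}$. This density depends only on $\U$. Hence $\widetilde P\in\cN_T(\cS)$, and $E_Ph=0$. \epf

\begin{cor}\label{cor:zero}
Let $\mu$ have a density and let $T$ consist of finitely many quantiles. Suppose that, for every line $\cS$, the columns of a moment-based candidate $M(P)$ lie in $\cS$ whenever $P\in\cN_T(\cS)$. Then $M(P)=\mathbf 0$ for every $P\in\cP$.
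\end{cor}

\pf Let $D$ be a bounded function with integral zero, supported on a compact interval $I$ interior to $\mathcal Y$. Choose $f\in\cD$ that is bounded away from zero on $I$ and whose $\tau_1$th quantile lies to the right of $I$. For small $c$, we have $f+cD\in\cD$ and $T(f+cD)=T(f)$, so $D\in L_T$. Such functions are dense among the integrable functions with integral zero. Hence $T^\circ$ is constant. By Theorem \ref{thm:moment}, the columns of $M(P)$ lie in every line, and $p\ge2$. \epf

Thus the CQS has no nontrivial counterpart of OLS, SIR or SAVE in this class, even for normal predictors. The fitted quantiles in the algorithm of Christou (2019) cannot be replaced by such moments of any fixed order.

\subsection{Sample level - Algorithm 2}

For normal predictors, the bound in Theorem \ref{thm:moment} is attained. The construction is the Fourier method of Zhu and Zeng (2006), applied to a family of transformed responses as in Yin and Li (2011).

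Since $L^1/L_T$ is separable, there are $\psi_1,\psi_2,\ldots\in\Psi_T$, with $|\psi_l|\le1$, that separate its points. With $\bxi\sim N(\mathbf 0,\mathbf I_p)$, define
\[
k_T\{(\x,y),(\x',y')\}=\sum_{l\ge1}2^{-l}\psi_l(y)\psi_l(y')\,
\mathrm{Re}\,E\big\{(\x-\mathrm i\bxi)(\x'+\mathrm i\bxi)^\top e^{\mathrm i\bxi^\top(\x-\x')}\big\}.
\]

\noindent\hrulefill

\noindent\textbf{Sample Level Algorithm 2:} Let $\{Y_i,\X_i\}_{i=1}^n$ be iid.
\begin{enumerate}
\item Let $\widehat M$ be the average of $k_T\{(\X_i,Y_i),(\X_j,Y_j)\}$ over all $i\ne j$.
\item Report the span $\widehat\cS$ of the eigenvectors of $\widehat M$ whose eigenvalues exceed $n^{-1/4}$.
\end{enumerate}
\noindent\hrulefill

\begin{thm}\label{thm:fourier}
Let $\X\sim N(\mathbf 0,\mathbf I_p)$, with $p$ fixed, and let $T$ be continuous. For every $P\in\cP$, the column space of $M_T(P)=E_Pk_T$ is $\cS_{T^\circ}(P)$, and $\|\Pi_{\widehat\cS}-\Pi_{\cS_{T^\circ}(P)}\|=O_p(n^{-1/2})$.
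\end{thm}

\pf Put $t_l(\x)=E\{\psi_l(Y)|\x\}$ and, for fixed $\bxi$, $\mathbf v_l(\bxi)=E\{\psi_l(Y)(\X-\mathrm i\bxi)e^{\mathrm i\bxi^\top\X}\}$. The matrix $M_T$ is symmetric, and
\[
\ba^\top M_T\ba=\sum_l2^{-l}E|\ba^\top\mathbf v_l(\bxi)|^2 .
\]
Let $\phi$ be the density of $\X$. The continuous function $\ba^\top\mathbf v_l$ is the Fourier transform of $\partial_\ba(t_l\phi)+(\ba^\top\x)t_l\phi=\phi\,\partial_\ba t_l$. Hence $M_T\ba=\mathbf 0$ if and only if $\partial_\ba t_l=0$ for all $l$, that is, $\ba\perp\cS_{T^\circ}(P)$.

The kernel is bounded by $C(1+\|\x\|)(1+\|\x'\|)$, so $\widehat M-M_T=O_p(n^{-1/2})$. By Weyl's inequality the threshold selects the correct rank with probability tending to one. The Davis--Kahan theorem then gives the rate. \epf

\section{Structural Dimension}\label{Sec6}

The statements of Sections \ref{Sec3} and \ref{Sec4} require validity uniformly over a model. When the structural dimension is unknown, even consistency under each fixed law determines which functionals are admissible.

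\begin{thm}\label{thm:dich}
Let $\X\sim N(\mathbf 0,\mathbf I_p)$, with $p\ge2$ fixed, and let $T$ be $L^1$-continuous on $\cD$. The following are equivalent.
\begin{enumerate}
\item[(a)] $T$ is equivalent to a family of expectations.
\item[(b)] Some moment-based candidate has column space $\cS_T(P)$ for every $P\in\cP$.
\item[(c)] Some estimator of $\Pi_{\cS_T(P)}$ is $\sqrt n$-consistent under every $P\in\cP$.
\item[(d)] Some estimator of $\Pi_{\cS_T(P)}$ is consistent under every $P\in\cP$.
\item[(e)] Some estimator of $d_T(P)$ is consistent under every $P\in\cP$.
\item[(f)] There are tests $\varphi_n$ such that $E_P\varphi_n\to0$ whenever $d_T(P)\le1$, and $E_P\varphi_n\to1$ whenever $d_T(P)=p$.
\end{enumerate}
\end{thm}

\pf See Appendix \ref{AppB4}. \epf

Quantiles fail (a), by the proof of Corollary \ref{cor:zero}. The variance of a bounded response also fails it. If $f$ and $g$ have equal variances and different means, then $(f+g)/2$ has the same linear part as $f$ but a larger variance.

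For quantiles, a lower confidence bound on the dimension remains possible, and we can identify the best one. Return to the setting of Section \ref{Sec2}. Let $d(P)$ be the smallest dimension of a nonzero $\cS$ with $P\in\cN(\cS)$. Let $d_*(P)\le d(P)$ be the smallest dimension of a compatible subspace.

\begin{cor}\label{cor:dim}
Let Assumption \ref{ass:levels} hold and let $p$ be fixed. If $P\{\widehat d>d(P)\}\le\alpha$ for all $P\in\cP$, then $P\{\widehat d>d_*(P)\}\le\alpha$ for all $P\in\cP$. The smallest dimension retained by Algorithm 1 with $\ell=2p$ is such a bound, and it equals $d_*(P)$ with probability at least $1-\alpha-o(1)$.
\end{cor}

\pf Let $\cS$ be compatible with $P$ and have dimension $d_*(P)$. The test $\mathbf 1(\widehat d>\dim\cS)$ has level $\alpha$ on $\cN(\cS)$, so Theorem \ref{thm:main} gives the first claim. The second follows from Theorem \ref{thm:alg}, since projections of different ranks are at distance one. \epf

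\section{Examples}\label{Sec7}

The following examples are calculations from the theorems. In all of them $\X$ and $\varepsilon$ are independent and standard normal. For the median, $\Delta=2\Phi^{-1}(3/4)\approx1.349$.

\medskip\noindent\textbf{Example 1:} Consider $Y=3X_1+X_2+\varepsilon$, which is Example 1(a) of Christou (2019). By (\ref{sharp}), the best link-free radius for the median is asymptotically about $0.151/\sqrt{\log(n/p)}$. To halve it, $n/p$ must be raised to the fourth power. If the three quartiles are assumed to share the index, $\Delta$ falls to $2\Phi^{-1}(5/8)\approx0.637$, and the rate is unchanged.

\medskip\noindent\textbf{Example 2:} Consider $Y=\cos(3X_1/2)+X_2^3/2+\sigma\varepsilon$, which for $\sigma=1$ is Model VIII of the same paper. For fixed $X_2$, the location ranges over an interval of length 2. At the median, the $X_2$ axis is therefore compatible if and only if $\sigma\ge1/\Phi^{-1}(3/4)\approx1.483$. When $\sigma=1$, the single index hypothesis along this axis can be rejected with probability tending to one. When $\sigma=1.5$, no link-free test of it has power above its level, whatever the sample size.

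\medskip\noindent\textbf{Example 3:} The null laws in the proof of Theorem \ref{thm:main} may have small densities at the quantiles. The phenomenon also occurs without this feature. Let $Y=m(\X)+\varepsilon$, where $m$ is any measurable function with $|m|\le0.1$. Let $p_1,p_2,p_3$ be the conditional probabilities of the three intervals cut by $\pm0.43$. On these intervals, define $v(\x,y)$ to be
\[
1-\frac1{2p_1},\qquad\frac{p_3-p_1}{p_2},\qquad\frac1{2p_3}-1,
\]
respectively. Since $p_1,p_3\in[0.298,0.371]$, we have $|v|\le0.7$. Direct summation shows that $(1\pm v)f$ are densities with constant medians $\pm0.43$. They lie between $0.3f$ and $1.7f$, and their average is $f$. By Lemma \ref{lem:patch}, conclusion (iii) of Theorem \ref{thm:main} holds here for every $\cS\neq\{\mathbf 0\}$, even if the null is restricted to densities within these bounds.

When $d=\dim\cS$ is large, the link need not oscillate rapidly either. Links that are constant on the $2^d$ orthants of $\cS$ already bound the power by $\alpha+n^22^{-d}$. For testing whether one of 40 predictors affects the median, with $n=600$, this is less than $\alpha+10^{-6}$.

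\section{Discussion}\label{Sec8}

With a known predictor distribution, link-free inference on the CQS reaches the set of compatible subspaces and goes no further. With normal predictors, the familiar properties of OLS and SIR extend to a continuous functional exactly when it is equivalent to a family of expectations. These results do not conflict with fast rates under quantitative smoothness conditions, or with consistency under a fixed law of known structural dimension. They show that confidence statements sharper than ours must rest on additional assumptions.

Algorithm 1 is an exhaustive search, and we make no claim that it is efficient to compute or accurate in small samples. For levels that violate Assumption \ref{ass:levels}, we have shown only that (\ref{comp}) is sufficient for a subspace to be impossible to reject. The explicit boundary for such levels, and for other functionals such as expectiles, remains to be found.

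\appendix
\section{Notation and Assumptions}\label{AppA}

\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean or operator norm, and $d_{TV}(P,P')=\sup_B|P(B)-P'(B)|$. Tests take values in $[0,1]$. Events involving a confidence set are assumed measurable, and a supremum of distances over an empty set is zero. In Algorithm 1 the search may be restricted to rational coefficients. If it retains no subspace, the dimension reported in Corollary \ref{cor:dim} is $p$. The letters $c$ and $C$ denote positive constants.

The derivative $\partial_\ba$ is taken in the sense of distributions. A bounded function $t$ on $\R^p$ is almost everywhere a function of $\Pi_\cS\x$ if and only if $\partial_\ba t=0$ for all $\ba\perp\cS$. Since $T(\cD)$ is separable, countably many bounded continuous functions $\chi_l$ separate its points. For normal $\X$, the vectors $\ba$ with $\partial_\ba\chi_l\{T(Y|\x)\}=0$ for all $l$ form a subspace, and its orthogonal complement is $\cS_T(P)$.

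\medskip\noindent\textbf{Assumptions}
\begin{enumerate}
\item (All results.) The law $\mu$ of $\X$ is known and has a Lebesgue density on $\R^p$, $p\ge2$.
\item (All results.) The conditional density of $Y$ is positive almost everywhere on $\mathcal Y$. Except in Section \ref{Sec5} and Theorem \ref{thm:dich}, $\mathcal Y=\R$.
\item (Theorem \ref{thm:radius}.) The link $g$ and the error law do not depend on $n$, and $g$ is Lipschitz. The error density $f_0$ satisfies $c\exp(-Ce^2)\le f_0(e)\le C$ for all $e\in\R$.
\item (Section \ref{Sec5} and Theorem \ref{thm:dich}.) The functional $T$ is continuous on $\cD$ for the $L^1$ distance.
\end{enumerate}

\section{Proof of Main Results}\label{AppB}

\subsection{Some Lemmas}

A \textit{patching} of $P_1,\dots,P_J\in\cP$ along $\cS$ is a law whose conditional density at $\x$ is that of $P_{j(\Pi_\cS\x)}$, for some measurable function $j$. The classes $\cN(\cS)$ and $\cN_T(\cS)$ are closed under patching. The first lemma is a standard use of mixtures in testing, in the tradition of Kraft (1955).

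\begin{lemma}\label{lem:patch}
Let $\cS\ne\{\mathbf 0\}$ and let $\bar P=\sum_j\pi_jP_j$ be a finite mixture. Let $\varphi$ be a function of $n$ observations with $|\varphi|\le\kappa(\X_1,\dots,\X_n)$ and $E\kappa<\infty$. Then $E_{\bar P}\varphi$ lies between the infimum and the supremum of $E_{P'}\varphi$ over the patchings $P'$ of $P_1,\dots,P_J$ along $\cS$.
\end{lemma}

\pf The law of $\U$ has no atoms. For any $\eta>0$, we can therefore partition $\cS$ into finitely many sets of probability at most $\eta$. Give these sets independent labels with distribution $\pi$, and let $P'$ be the resulting random patching.

Let $B$ be the event that two of $\U_1,\dots,\U_n$ fall in the same set. Its probability is at most $n^2\eta/2$. Outside $B$, the labels of the observations are independent given the predictors. After averaging over labels, the responses then have the same conditional law as under $\bar P$. Hence the average of $E_{P'}\varphi$ differs from $E_{\bar P}\varphi$ by at most $2E(\kappa\mathbf 1_B)$. This tends to zero with $\eta$. For a test it is at most $n^2\eta$. \epf

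\begin{lemma}\label{lem:cells}
Let Assumption \ref{ass:levels} hold and let $\cS\in\cC(P)$. For all $y$ and all sets $A,A'$ of positive $\mu$-measure,
\[
F(y|A)\le\lambda\{F(y|A')\}+D_\cS(A,A').
\]
\end{lemma}

\pf Let $H(\U)\in[0,1]$ be the conditional essential supremum of $F(y|\X)$ given $\U$. By (\ref{comp}), $F(y|\X)\le H(\U)\le\lambda\{F(y|\X)\}$ almost surely. Therefore
\[
F(y|A)\le E\{H(\U)|\X\in A\}\le E\{H(\U)|\X\in A'\}+D_\cS(A,A').
\]
Since $\lambda$ is concave, Jensen's inequality bounds the last expectation by $\lambda\{F(y|A')\}$. \epf

\begin{lemma}\label{lem:vc}
With probability at least $1-\alpha$, $|\widehat F(y|A)-F(y|A)|\le e(A)$ for all cells $A$ and all $y$.
\end{lemma}

\pf We use the relative deviation inequalities of Vapnik and Chervonenkis; see Theorem 5.1 of Boucheron et al.\ (2005). Suppose that a class of sets picks out at most $s$ subsets of any $2n$ points, and let $\gamma\ge4\{\log s+\log(8/\alpha)\}/n$. Write $P_n$ for the empirical measure. Then, with probability at least $1-\alpha$, every set $B$ in the class satisfies
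\[
P(B)-P_n(B)\le\sqrt{\gamma P(B)},\qquad P_n(B)-P(B)\le\sqrt{\gamma P_n(B)} .
\]
These inequalities imply $|P_n(B)-P(B)|\le\sqrt{\gamma P(B)}+\gamma$.

The sets $B=A\times(-\infty,y]$ are intersections of $\ell+1$ sets, each from a class of VC dimension at most $p+1$. By Sauer's lemma we may take $s=\{2en/(p+1)\}^{(\ell+1)(p+1)}$. Use $P(B)\le\mu(A)$ and divide by $\mu(A)$. \epf

The last lemma adapts an argument from expected utility theory; see Dubra et al.\ (2004). Write $f\sim g$ when $T(f)=T(g)$.

\begin{lemma}\label{lem:convex}
Let $T$ be continuous. Suppose that $f_1\sim g_1$ and $f_2\sim g_2$ imply
\begin{equation}\label{convex}
\pi f_1+(1-\pi)f_2\sim\pi g_1+(1-\pi)g_2\quad\text{for all }\pi\in(0,1).
\end{equation}
Then $T$ is equivalent to a family of expectations.
\end{lemma}

\pf By (\ref{convex}) and symmetry, $L=\{c(f-g):c\ge0,\ f\sim g\}$ is a linear space. We show that $f-g\in L$ implies $f\sim g$, and that $L$ is closed. Together these give the result.

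Let $f-g=c(h'-h)$ with $h'\sim h$, and put $a=1/(1+c)$. Then
\[
af+(1-a)h=ag+(1-a)h'\sim ag+(1-a)h .
\]
Two applications of (\ref{convex}) give
\[
\frac{2af+(1-a)h}{1+a}\sim\frac{af+ag+(1-a)h}{1+a}\sim\frac{2ag+(1-a)h}{1+a}.
\]
So the relation $af+(1-a)h\sim ag+(1-a)h$ persists when $a$ is replaced by $2a/(1+a)$. Iteration sends $a$ to one, and continuity gives $f\sim g$.

Now let $D_l\in L$ converge to $D$ in $L^1$, and fix $h\in\cD$. Put $c_l=\int D_l^+=\int D_l^-$. The two densities $(h+D_l^\pm)/(1+c_l)$ differ by an element of $L$, so they are equivalent. By continuity their limits are equivalent. Hence $D\in L$. \epf

\subsection{Proof of Theorem \ref{thm:alg}}\label{AppB2}

(a) On the event of Lemma \ref{lem:vc}, inequality (\ref{reject}) implies
\begin{equation}\label{violate}
F(y|A)>\lambda\{F(y|A')\}+D_\cS(A,A').
\end{equation}
By Lemma \ref{lem:cells}, this is impossible for any compatible $\cS$.

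(b) Let $\cS$ be incompatible. By continuity in $y$, there is a rational $y$ for which $F(y|\X)>\lambda\{F(y|\X')\}$ with positive probability. Let $f_\X$ be the density of $\mu$. Almost surely, $\X$ and $\X'$ have the same projection on $\cS$, and both are Lebesgue points of $f_\X$ and of $f_\X F(y|\cdot)$ at which $f_\X>0$. Choose a violating pair $(\x,\x')$ with these properties.

Let $A=\x+[-h,h]^p$ and $A'=\x'+[-h,h]^p$. As $h\to0$, we have $F(y|A)\to F(y|\x)$ and $F(y|A')\to F(y|\x')$. The total variation distance between $\mu(\cdot|A)$ and the uniform law on $A$ also tends to zero, and likewise for $A'$. The two uniform laws have the same projection on $\cS$, so $D_\cS(A,A')\to0$. Thus (\ref{violate}) holds for some fixed $h>0$.

For these fixed cubes, $D_\cS(A,A')$ is continuous in $\cS$. Indeed, nearby subspaces are images of $\cS$ under rotations near the identity, and rotations act continuously on $L^1(\R^p)$. Hence (\ref{violate}) holds with a fixed positive margin on a neighborhood of $\cS$. Since $e(A),e(A')\to0$, the law of large numbers shows that this whole neighborhood is rejected with probability tending to one.

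For $\eta>0$, the nonzero subspaces at distance at least $\eta$ from $\cC(P)$ form a compact set. Finitely many such neighborhoods cover it, and the claim follows. \epf

\subsection{Proof of Theorem \ref{thm:radius}}\label{AppB3}

Put $R=\sqrt{2\log(n/p)}$, so that the radius in the statement is $r/(2R)$.

\medskip\noindent\textbf{Part (a).} Since $\omega(r)>\Delta$ and $g$ is continuous, there are $t,t'$ with $r'=|t-t'|<r$ and $g(t')-g(t)>\Delta$. Choose $s$ such that $G^{-1}\{\lambda(s)\}-G^{-1}(s)<g(t')-g(t)$, and put $y=g(t')+G^{-1}(s)$. Then $G\{y-g(t)\}>\lambda[G\{y-g(t')\}]$. By continuity there are constants $\eta>0$ and $c_1>\lambda(c_2)$ such that
\begin{equation}\label{margin}
F(y|\x)\ge c_1\ \text{ if }|\bb^\top\x-t|\le\eta,\qquad
F(y|\x)\le c_2\ \text{ if }|\bb^\top\x-t'|\le\eta .
\end{equation}

Consider any line whose angle with $\bb$ has sine $\theta\ge r/(2R)$. It has a unit generator $\bb'$ such that $\bb=\sqrt{1-\theta^2}\,\bb'+\theta\ba$, where $\ba\perp\bb'$ is a unit vector. Put $t_0=(t+t')/2$ and
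\[
\x=t_0\bb+\frac{t-t_0}\theta\,\ba,\qquad\x'=t_0\bb+\frac{t'-t_0}\theta\,\ba .
\]
Then $\bb^\top\x=t$, $\bb^\top\x'=t'$, and $\x$ and $\x'$ have the same projection on $\bb'$. Define the cell
\[
A=\{\mathbf w:\ |(\mathbf w-\x)^\top\bb'|\le\eta/2,\ |(\mathbf w-\x)^\top\ba|\le\eta/2\},
\]
and define $A'$ in the same way from $\x'$. By (\ref{margin}), $F(y|A)\ge c_1$ and $F(y|A')\le c_2$. Since $\X^\top\bb'$ and $\X^\top\ba$ are independent, $D_\cS(A,A')=0$ for the line $\cS$ under consideration.

The $\bb'$ coordinates of $\x$ and $\x'$ are at most $|t_0|$ in absolute value, and their $\ba$ coordinates are at most $|t_0|+Rr'/r$. Hence there is a $\nu>0$ such that, for large $n$ and uniformly over these lines,
\[
\min\{\mu(A),\mu(A')\}\ge c\exp\{-(Rr'/r+C)^2/2\}\ge(p/n)^{1-\nu}.
\]
On the other hand, $\gamma=O\{(p/n)\log(n/p)\}$, and this remains true if $\alpha$ is replaced by $p/n$. Thus $e(A)$ and $e(A')$ tend to zero uniformly. Lemma \ref{lem:vc}, used with $p/n$ in place of $\alpha$, shows that the errors of $\widehat F$ on these cells tend to zero uniformly in probability. Since $c_1>\lambda(c_2)$, all these lines are rejected with probability tending to one.

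\medskip\noindent\textbf{Part (b).} We alter the model in the tails of a hidden direction so that a tilted line becomes compatible. We then cancel the first two Hermite coefficients of the alteration, in the manner of Diakonikolas et al.\ (2017), so that it cannot be detected.

\textit{Step 1: a margin.} Since $g$ is Lipschitz, we can choose $r_1>r$ with $\omega_1=\omega(r_1)<\Delta$. Consider the continuous function $\lambda\{G(y)\}-G(y+\omega_1)$. It is positive when $G(y)<\tau_K$, by the definition of $\Delta$. It is positive when $G(y)\ge\tau_K$, because then $\lambda\{G(y)\}\ge1$. Its limits at $-\infty$ and $\infty$ are $\tau_1>0$ and $\lambda(1)-1>0$. As $\lambda$ is Lipschitz, there is an $\eta\in(0,1/2)$ such that
\begin{equation}\label{slack}
G(y+\omega_1)+2\eta\le\lambda\{G(y)-2\eta\}\quad\text{for all }y.
\end{equation}
Let $\widetilde f_0$ be the error density conditioned on a fixed bounded interval of probability at least $1-\eta$.

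\textit{Step 2: the altered laws.} Put $\theta=r/(2R)$, $\rho=\theta/\sqrt{1-\theta^2}$ and $R_1=r_1/(2\rho)$. Then $\rho\to0$ and $R_1/R\to r_1/r>1$. For a unit vector $\ba\perp\bb$, let $\cS_\ba$ be the line spanned by $\bb+\rho\ba$. Its angle with $\bb$ has sine $\theta$. Write
\[
t=\bb^\top\x,\qquad z=\ba^\top\x,\qquad u=t+\rho z,\qquad e=y-g(t),
\]
and define
\[
w_0(t,z,e)=(1-\eta)\,\mathbf 1(|z|>R_1)\left[\frac{\widetilde f_0\{e+g(t)-g(u)\}}{f_0(e)}-1\right].
\]
The numerator vanishes unless $|e|\le C(1+\rho|z|)$. Assumption 3 therefore gives $|w_0|\le C_1\exp(C_1\rho^2z^2)\mathbf 1(|z|>R_1)$ for a constant $C_1$. For standard normal $Z$, put
\[
\zeta=E\big\{(1+|Z|)\exp(2C_1\rho^2Z^2)\mathbf 1(|Z|>R_1)\big\}.
\]
Then $\zeta=\exp[-\{1+o(1)\}R_1^2/2]=o(p/n)$.

Let $a_j(t,e)=E\{Z^jw_0(t,Z,e)\}$ for $j=0,1$, and let $m_j=E\{Z^j\mathbf 1(|Z|\le1)\}$ for $j=0,2$. Set
\[
w(t,z,e)=w_0(t,z,e)-\mathbf 1(|z|\le1)\left\{\frac{a_0(t,e)}{m_0}+\frac{a_1(t,e)\,z}{m_2}\right\}.
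\]
We have $|a_j|\le C\zeta$. Moreover, for all values of the remaining arguments,
\begin{equation}\label{moments}
\int wf_0\,de=0,\qquad Ew(t,Z,e)=E\{Zw(t,Z,e)\}=0,\qquad Ew(t,Z,e)^2\le C\zeta .
\end{equation}
For large $n$ we have $R_1>1$ and $1+w>0$. The conditional density $(1+w)f_0(e)$ then defines a law $P_\ba\in\cP$.

\textit{Step 3: compatibility.} Put $t^*=t$ if $|z|\le R_1$, and $t^*=u$ otherwise. For large $n$, the conditional distribution function of $P_\ba$ at $\x$ is uniformly within $2\eta$ of $G\{\cdot-g(t^*)\}$. Also $|t^*-u|\le\rho R_1=r_1/2$. At two points with the same $u$, the values of $g(t^*)$ therefore differ by at most $\omega_1$. By (\ref{slack}), $\cS_\ba$ is compatible with $P_\ba$. Theorem \ref{thm:main}, applied to the test $\mathbf 1(\cS_\ba\notin\cC_n)$, gives
\begin{equation}\label{cover}
P_\ba\{\mathrm{rad}(\cC_n)\ge\theta\}\ge1-\alpha .
\end{equation}

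\textit{Step 4: indistinguishability.} Let $\ba$ and $\ba'$ be independent and uniform on the unit sphere of $\bb^\perp$, and put $\varrho=\ba^\top\ba'$. For given $\ba$ and $\ba'$, the variables $\X^\top\ba$ and $\X^\top\ba'$ are standard normal with correlation $\varrho$. Under $P$ they are independent of $(\bb^\top\X,\varepsilon)$.

Expand $w$ in orthonormal Hermite polynomials of $z$. By (\ref{moments}), the terms of degrees 0 and 1 vanish. The term of degree $j$ contributes its squared coefficient times $\varrho^j$ to the covariance. Hence
\[
0\le E_P\left(\frac{dP_\ba}{dP}\,\frac{dP_{\ba'}}{dP}\right)\le1+C\zeta\varrho^2 .
\]
Let $\mathbb M_n$ be the average of the product laws $P_\ba^n$ over $\ba$. Since $E\varrho^{2j}\le(2j-1)!!/(p-1)^j$, we obtain
\[
1+\chi^2(\mathbb M_n,P^n)\le E\exp(Cn\zeta\varrho^2)\le\left(1-\frac{2Cn\zeta}{p-1}\right)^{-1/2}\to1 .
\]
Thus $d_{TV}(\mathbb M_n,P^n)\to0$. The event in (\ref{cover}) does not depend on $\ba$, so averaging (\ref{cover}) over $\ba$ completes the proof. \epf

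\subsection{Proof of Theorem \ref{thm:dich}}\label{AppB4}

Under (a) we have $\cS_T=\cS_{T^\circ}$, so Theorem \ref{thm:fourier} gives (b) and (c). The implication (c)$\Rightarrow$(d) is immediate. Rounding the trace gives (d)$\Rightarrow$(e), and thresholding the estimated dimension gives (e)$\Rightarrow$(f).

\medskip\noindent(b)$\Rightarrow$(a). Let $f-g\in L_T$, and let $P$ have conditional density $f$ on a half-space and $g$ on its complement. Then $P\in\cN_{T^\circ}(\cS)$ for every line $\cS$. By Theorem \ref{thm:moment}, the candidate vanishes at $P$. Hence $\cS_T(P)=\{\mathbf 0\}$, which means that $T(f)=T(g)$.

\medskip\noindent(f)$\Rightarrow$(a). By Lemma \ref{lem:convex}, it suffices to prove (\ref{convex}). We use a category argument, as in Dembo and Peres (1994) and Boeken et al.\ (2026). Suppose that (\ref{convex}) fails for some $f_1\sim g_1$, $f_2\sim g_2$ and $\pi$. Let
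\[
H=\{\x:\ x_p>x_1^2+\dots+x_{p-1}^2\}.
\]
For a Borel set $A\subseteq\R$, define $P_A$ by the following conditional densities.
\[
\begin{array}{c|cc}
 & \x\in H & \x\notin H\\ \hline
x_1\in A & f_1 & g_1\\
x_1\notin A & f_2 & g_2
\end{array}
\]
Under $P_A$, the value $T(Y|\x)$ depends only on $x_1$. Therefore $E_{P_A}\varphi_n\to0$ for every $A$.

Modulo null sets, the Borel sets form a complete metric space under the distance $\Pr(X_1\in A\triangle A')$. The map $A\mapsto E_{P_A}\varphi_n$ is Lipschitz with constant $n$. Hence the sets
\[
\{A:\ E_{P_A}\varphi_n\le1/2\text{ for all }n\ge N\},\qquad N=1,2,\dots,
\]
are closed and cover the space. By Baire's theorem, one of them contains a ball. Thus there are $N$, $A_0$ and a nonempty open interval $I$ such that
\[
E_{P_A}\varphi_n\le1/2\quad\text{whenever }n\ge N\text{ and }A\triangle A_0\subseteq I .
\]
Let $P^*=\pi P_{A_0\cup I}+(1-\pi)P_{A_0\setminus I}$. Every patching of these two laws along the first coordinate axis is a law $P_A$ with $A\triangle A_0\subseteq I$. By Lemma \ref{lem:patch}, $E_{P^*}\varphi_n\le1/2$ for all $n\ge N$.

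It remains to show that $d_T(P^*)=p$. On the slab $\{x_1\in I\}$, the functional $T(Y|\x)$ under $P^*$ takes one value on $H$ and a different value off $H$. Any $\ba\perp\cS_T(P^*)$ therefore satisfies $\partial_\ba\mathbf 1_H=0$ on the slab. It is then orthogonal to all the boundary normals $(2x_1,\dots,2x_{p-1},-1)^\top$ with $x_1\in I$. These normals span $\R^p$, so $\ba=\mathbf 0$. Hence $d_T(P^*)=p$, and (f) requires $E_{P^*}\varphi_n\to1$, a contradiction. \epf

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beno\^it, J.-P. and Dubra, J. (2011). Apparent overconfidence. \textit{Econometrica} 79.

Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \textit{ESAIM Probab. Stat.} 9.

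Brillinger, D. R. (1983). A generalized linear model with ``Gaussian'' regressor variables. In \textit{A Festschrift for Erich L. Lehmann}.

Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \textit{J. R. Stat. Soc. B} 80.

Christou, E. (2019). Central quantile subspace. arXiv:1906.00694.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. \textit{Ann. Statist.} 30.

Cook, R. D. and Weisberg, S. (1991). Comment on ``Sliced inverse regression for dimension reduction''. \textit{J. Amer. Statist. Assoc.} 86.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. \textit{Ann. Statist.} 22.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \textit{Proc. FOCS}.

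Dubra, J., Maccheroni, F. and Ok, E. A. (2004). Expected utility theory without the completeness axiom. \textit{J. Econom. Theory} 115.

Khan, S. and Tamer, E. (2026). Identification in linear quantile panel models. arXiv:2609.10925.

Koenker, R. and Bassett, G. (1978). Regression quantiles. \textit{Econometrica} 46.

Kolotilin, A. and Wolitzky, A. (2024). Distributions of posterior quantiles via matching. arXiv:2402.17142.

Kong, E. and Xia, Y. (2012). A single-index quantile regression model and its estimation. \textit{Econometric Theory} 28.

Kong, E. and Xia, Y. (2014). An adaptive composite quantile approach to dimension reduction. \textit{Ann. Statist.} 42.

Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. \textit{Univ. California Publ. Statist.} 2.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \textit{J. Amer. Statist. Assoc.} 86.

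Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \textit{Ann. Statist.} 17.

Luo, W., Li, B. and Yin, X. (2014). On efficient dimension reduction with respect to a statistical functional of interest. \textit{Ann. Statist.} 42.

Rosen, A. M. (2012). Set identification via quantile restrictions in short panels. \textit{J. Econometrics} 166.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \textit{Ann. Statist.} 48.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

Wu, T. Z., Yu, K. and Yu, Y. (2010). Single-index quantile regression. \textit{J. Multivariate Anal.} 101.

Yang, K. H. and Zentefis, A. K. (2024). Monotone function intervals: theory and applications. \textit{Amer. Econ. Rev.} 114.

Yin, X. and Li, B. (2011). Sufficient dimension reduction based on an ensemble of minimum average variance estimators. \textit{Ann. Statist.} 39.

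Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. \textit{J. Amer. Statist. Assoc.} 101.

\endgroup
\end{document}
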